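# Linear-Quadratic Control of Jump Diffusions with a Saturating Noisy Observation: The Exact Capacity Threshold in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-horizon control of a controllable and observable linear jump diffusion in $\mathbb R^n$, with nondegenerate Brownian noise and jumps having a third moment. One output is observed through a fixed $C^1$ saturating function with limits $h_-<h_+$, in white noise that may be correlated with the state noise. Let $\lambda_1\ge\dots\ge\lambda_n$ be the real parts of the eigenvalues of the system. The optimal long-run average quadratic cost is finite if
$$\frac{(h_+-h_-)^2}{8}>\max_{1\le j\le n}\Big(1+\frac2j\Big)(\lambda_1+\dots+\lambda_j),$$
and infinite under the opposite strict inequality. We also find the exact exponential growth rate of the optimal cost of every order $0<p\le2$.

## 1 Introduction

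Control of jump diffusions and forward-backward systems with observation noise has mostly been studied through the maximum principle. Wang, Wu and Xiong [15] treated correlated noises for controls with an eighth moment. Meng, Shi and Tang [9] lowered this to a fourth moment, and Meng [8] added jumps. In [8] the observation function is bounded and the cost grows quadratically. The sufficient condition there requires an observation that does not depend on the state. These results do not say what a controller can achieve with an informative bounded sensor, or whether the optimal cost per unit time stays finite.

Without noise, Kreisselmeier [6] showed that output saturation does not prevent stabilization. With noise, information must arrive at a rate at least $\sum_i\lambda_i^+$; see [11] for digital links and [7] for nonlinear sensors. Bounded moments require more. When the encoder can be designed freely, Sahai and Mitter [13] characterized moment stabilizability by anytime capacities. Sahai [12] bounded these by Gallager's function and attained the bound for erasure channels and symmetric channels of positive zero-error capacity. Necessary conditions for vector systems similar in form to ours appear in [10] for links of random rate. We know of no published sharp threshold for a fixed saturating sensor in noise.

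The main contribution of this paper is that threshold for the quadratic cost in any dimension. Put
$$\mathcal C=\frac{(h_+-h_-)^2}{8},\qquad \chi_p=\max_{1\le j\le n}\Big\{\frac pj\sum_{i\le j}\lambda_i-\frac{p\,\mathcal C}{j+p}\Big\}.\tag{1.1}$$
Under Assumption 2.1 and for $0<p\le2$, the optimal cost of order $p$ on $[0,T]$ is $\exp(\chi_p^+T+o(T))$. It is $O(T)$ if $\chi_p<0$.

There are two obstacles. First, by moving the state the controller can only ask on which side of a hyperplane the unknown lies, and the dynamics dictate the direction of that hyperplane. Second, it must decide between distant candidates while it refines one of them. In that situation the symmetric Bhattacharyya bound guarantees only the exponent $\mathcal C/2$, whereas the quadratic cost needs $2\mathcal C/3$. We overcome both with a potential that runs over pairs of boxes at all scales.

Several ingredients are borrowed.

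- Noisy bisection is studied in [4].
- The use of Rényi norms and Gallager's function for moments follows [1, 12].
- The weights $1/3$ and $2/3$ occur in Berlekamp's zero-rate exponent [2].
- Choosing an action that cancels the first-order term of a potential is the device of defensive forecasting [14].
- The rescaling controller is of the zooming type [3, 5, 11].
- The lower bound adapts the sphere-packing change of measure, as in [12].

Section 2 states the problem. Section 3 solves an auxiliary search problem. Section 4 proves the necessary and the sufficient conditions, and Section 5 concludes.

## 2 Assumptions and Statement of Problem

Under a reference probability $\mathbb P$, let $W$ be an $n$-dimensional Brownian motion and $Y$ a scalar one. Let $\tilde N$ be a compensated Poisson measure with finite characteristic measure $\nu$ on $E$. The three are independent and generate the filtration $(\mathscr F_t)$. Consider
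$$\begin{aligned}dx&=(Ax+Bu)\,dt+\sigma_1dW+\sigma_2dW^u+\int_Eg(e)\tilde N(dt,de),\qquad x(0)=x_0,\\ dY&=h(c^\top x)\,dt+dW^u .\end{aligned}\tag{2.1}$$
Fix $p>0$ and put $q=3p/2$. The real parts of the eigenvalues of $A$, with multiplicity, are $\lambda_1\ge\dots\ge\lambda_n$.

**Assumption 2.1.**

(i) $(A,B)$ is controllable, $(c^\top,A)$ is observable, and $\sigma_1$ is invertible.

(ii) $\int_E|g|^{2\vee q}d\nu<\infty$.

(iii) $h\in C^1(\mathbb R)$ has finite limits $h_-<h_+$ at $-\infty$ and $+\infty$. Moreover $h_-\le h\le h_+$, and $h'\to0$ at infinity.

**Definition 2.1.** A control is admissible if it is predictable for the filtration of $Y$ and has locally integrable paths.

Substituting $dW^u=dY-h\,dt$ gives a Lipschitz equation for $x$ under $\mathbb P$. On each $\mathscr F_T$, define $\mathbb P^u$ by the stochastic exponential of $\int h(c^\top x)\,dY$. Under $\mathbb P^u$, the process $W^u$ is a Brownian motion.

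**Problem 2.1.** Determine the growth, as $T\to\infty$, of
$$J_p(T)=\inf_u\mathbb E^u\int_0^T\big(|x(t)|^p+|u(t)|^p\big)dt .$$

Subtracting a constant from $h$ and rescaling time, we assume in all proofs that $h_\pm=\pm1$, so that $\mathcal C=1/2$. We write
$$E_0(s)=\frac{s}{2(1+s)},\qquad \bar\chi=\max\Big(\chi_p,\;p\lambda_1-\frac23\mathcal C\Big).$$
The term $j=1$ in (1.1) shows that $\bar\chi=\chi_p$ for $p\le2$. The letter $K$ denotes constants depending only on the data.

**Lemma 2.1.** For $w\ne0$ and $\varepsilon>0$, the set $\{t\in[0,1]:|c^\top e^{At}w|\le\varepsilon|w|\}$ is covered by $K$ intervals of total length at most $K\varepsilon^{1/n}$.

*Proof.* We may take $|w|=1$ and $\varepsilon$ small. By observability and uniform continuity, $[0,1]$ splits into $K$ intervals on each of which some derivative of order $r\le n-1$ has modulus at least $1/K$. If $r=0$, the set misses that interval. Otherwise it has at most $r+1$ components there, by Rolle's theorem. The $r$-th divided difference at equally spaced points shows that each has length at most $K\varepsilon^{1/r}$. ∎

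**Lemma 2.2.** Every probability vector $\beta$ satisfies
$$p\sum_i\beta_i\lambda_i-E_0(p\max_i\beta_i)\le\chi_p .$$
If $\chi_p>0$, every maximizer $j$ in (1.1) has $\lambda_j>0$, and either $j=n$ or $\lambda_j>\lambda_{j+1}$.

*Proof.* For given $b=\max\beta_i\in[\frac1{j+1},\frac1j]$, the largest value of $\sum\beta_i\lambda_i$ is affine in $b$. Since $-E_0$ is strictly convex, the maximum over $b$ is at an endpoint, where it is a term of (1.1).

If $\lambda_j=\lambda_{j+1}$ and $j\ge2$, the same affine function applies on $[\frac1{j+1},\frac1{j-1}]$, so $j$ is not a maximizer. If $\lambda_1=\lambda_2$, the second term of (1.1) exceeds the first. Finally, the $j$-th term equals $\frac pj\big(\sum_{i\le j}\lambda_i-\frac{j\mathcal C}{j+p}\big)$. If it is positive and $\lambda_j\le0$, the preceding term is larger. ∎

## 3 A Search Problem on a Finite Horizon

An unknown $w\in\mathbb R^n$ produces the output $y_w(t)=c^\top e^{At}w$. We choose a query $v_t$ and observe $\operatorname{sgn}(y_w(t)-v_t)$ in white noise. At time $T$ we announce an estimate $\hat w$ and a precision $\delta>0$, with loss
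$$\ell(w)=\delta^p+\delta^{p-q}|e^{AT}w-\hat w|^q .$$
Our aim is an expected loss of at most about $e^{\bar\chi T}\Psi(w)$, where $\Psi(w)=1+|w|^q$.

### 3.1 A finite model

Fix a large integer $k$, and then an integer $\tau$ that is large depending on $k$. Put
$$T=k^{20}\tau,\qquad H=k^{12}\tau,\qquad L=k^3H,\qquad R=e^{k^2T},\qquad\gamma=T^{-K_0},$$
where $K_0$ is a large constant depending only on the data. We write "poly" for a bound polynomial in $\tau$, whose degree and coefficients may depend on $k$. The interval $[0,T]$ consists of $k^{20}$ *stages* of length $\tau$.

Use real Jordan coordinates, the $i$-th belonging to $\lambda_i$. The norm $\|w\|_t=\max_ie^{\lambda_it}|w_i|$ agrees with $|e^{At}w|$ within a factor $KT^n$.

Divide time into *steps* of length $1/\lceil R^5\rceil$. Until Theorem 3.1, $y_w$ is frozen at the start of each step. Lemma 2.1 gives, for $w\ne0$ and $\varepsilon\ge R^{-2}$,
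$$\operatorname{Leb}\{t\le T:|y_w(t)|\le\varepsilon\|w\|_t\}\le KT^2\varepsilon^{1/n}.\tag{3.1}$$

Choose $N$ with $R^2\le2^N<2R^2$. Let $\mathcal X$ be the set of centres of the dyadic cubes of side $2^{-N}$ in $[-2^N,2^N]^n$, so that $\#\mathcal X\le R^{5n}$.

A *rule* chooses a query $v\in[-R,R]$ for each step, and finally $(\hat w,\delta)$, from the increments of $Y$ over the preceding steps. The signal $S_w(t)$ is $R(y_w(t)-v_t)$ truncated to $[-1,1]$. Under $\mathbb P_w$ the process $Y$ has drift $S_w$. The likelihood is
$$\rho_{s,t}(w)=\exp\Big(\int_s^tS_w\,dY-\frac12\int_s^tS_w^2\,dr\Big).$$
Fix a strictly positive measure $\mu$ on $\mathcal X$ with $\int\Psi\,d\mu=1$, and put $\mu_t=\rho_{0,t}\,\mu$.

The rule *aborts*, with output $(0,1)$, if one of the following fails at the end of a step for some $w,w'\in\mathcal X$. Here $[t_0,t_1]$ is the current stage.

- **(A1)** $|\log\rho_{t_0,t}(w)|\le H/4$.
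- **(A2)** $\log\rho_{0,t}(w)\le k^{3/2}T$.
- **(A3)** If $t=t_1$ and $S_w\ne S_{w'}$ for a time at most $1$ in the stage, then $\rho_{t_0,t_1}(w)\le e^{T^{2/3}}\rho_{t_0,t_1}(w')$.

For fixed points and a fixed stage, the exponential martingale inequality bounds the failure probabilities by $e^{-k^4T/K}$, $e^{-k^3T/K}$ and $e^{-T^{4/3}/K}$. This holds under any drift bounded by $1$. A union bound gives
$$\mathbb P_w(\text{abort})\le e^{-kT}.\tag{3.2}$$

### 3.2 The potential

A *box* is a product of dyadic intervals, and $|I|_t$ is the diameter of a set $I$ in $\|\cdot\|_t$. A partition of an interval is *graded* if the lengths $l,l'$ of any two of its members satisfy $l'\le4l+\gamma\cdot(\text{their distance})$.

Every dyadic partition has a graded refinement. Put $\varsigma(x)=\min_I\{\text{length}(I)+\gamma\operatorname{dist}(x,I)\}$, and bisect each interval until its length is at most the infimum of $\varsigma$ on it. Each final length is at least a quarter of the supremum of $\varsigma$ there, which gives grading. Each generation bisects at most $K/\gamma$ intervals per original member. The smallest length is at most halved.

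A *mesh* is a product of $n$ graded partitions of $[-2^N,2^N]$. Any two of its boxes satisfy, for every $t$,
$$|J|_t\le4|I|_t+\gamma\operatorname{dist}_t(I,J).\tag{3.3}$$
The initial mesh comes from grading the partition with endpoints $0,\pm1,\pm2,\pm4,\dots$. We refine it after each stage. It will always have poly many boxes, with sides at least $e^{-2kT}$.

For a box $I$ and $d>0$ define, with $l_i$ the sides of $I$ and $\kappa=1/(k^3\tau)$,
$$\varphi_t(I)=\Big(\sum_i(e^{\lambda_it}l_i)^\kappa\Big)^{1/\kappa},$$
$$a_t(I,d)=\log\mu_t(I)+\frac pk\log d+\Big(p-\frac pk\Big)\log\max\{\varphi_t(I),e^{-L}d\}.$$
The function $\varphi_t$ is a smoothed diameter, with $|I|_t\le\varphi_t(I)\le e^H|I|_t$. The slope of $a_t$ in $\log d$ lies in $[p/k,p]$. Next put
$$\Pi(a,a')=\min_{1/3\le\theta\le2/3}\Big\{\theta a+(1-\theta)a'+kH\big(\theta-\tfrac12\big)^2\Big\}.$$
This function is symmetric, has slope at least $1/3$ in each argument, and is at most $\max(a,a')$. The minimizer is
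$$\theta=\frac12-\frac{a-a'}{2kH}\quad\text{truncated to }[1/3,2/3].\tag{3.4}$$

Consider a pair $(I,J)$ of boxes of the mesh, possibly equal. Its *span* is $d=|I\cup J|_t$, and its *value* is $\Pi(a_t(I,d),a_t(J,d))$. The members have *shares* $\theta$ and $1-\theta$. The potential $f_t$ is the maximum of $-kT$ and the values of all pairs. By monotonicity, refining the partition never increases $f_t$.

**Lemma 3.1.** In the absence of an abort, the following hold.

(i) $f_0\le KkH$.

(ii) In a pair of value at least $-2kT$, we have $|y_w|\le\sqrt R$ on every member of share less than $2/3$.

(iii) There is an output with $|\hat w|,\delta,1/\delta\le R^3$ and $\int\ell\,d\mu_T\le\mathrm{poly}\cdot e^{pL+f_T}$.

*Proof.* On a box $I$ of the mesh, $1+|w|$ is within a factor $K$ of its minimum $r_I$. Let $r_I\le r_J$. The normalization of $\mu$ and (A2) give
$$a_t(I,d)\le M+p\log r_J-q\log r_I,\qquad a_t(J,d)\le M-\tfrac q3\log r_J .$$
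Here $M=KH$ if $t=0$, and $M=2k^{3/2}T$ in general. Giving $J$ the weight $2/3$ and using $p=2q/3$, we see that the value is at most $M+kH-\frac q3\log r_I$. This proves (i), and (ii) for $I$. If $J$ has share less than $2/3$, then (3.4) bounds the value by $a_t(J,d)+kH$. This proves (ii) for $J$.

For (iii), let $I_*$ maximize $\mu_T$. Take $\hat w\in e^{AT}I_*$ and
$$\delta=\max_I|I\cup I_*|_T\,\big(\mu_T(I)/\mu_T(I_*)\big)^{1/q}.$$
Then $\int\ell\,d\mu_T\le\mathrm{poly}\cdot\mu_T(I_*)\delta^p$, and
$$\mu_T(I_*)\delta^p=\max_I|I\cup I_*|_T^p\,\mu_T(I)^{2/3}\mu_T(I_*)^{1/3}\le e^{pL+f_T}.\qquad∎$$

### 3.3 One stage

Fix a stage $[t_0,t_1]$ and condition on the past. Diameters, spans, values and shares without a time index refer to $t_0$. Write $f=f_{t_0}$ and $\rho_t=\rho_{t_0,t}$. Let $\mu_I$ be the normalized restriction of $\mu_{t_0}$ to $I$, and let $y(I)$ be the interval of current outputs of $I$. For a measure $\pi$, we write $\pi(F)$ for the integral of $F$.

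Bisect each side of $I$ until its length in $\|\cdot\|_{t_0}$ is at most $e^{-k\tau}|I|$. The resulting boxes are the *cells* of $I$. Let $\bar\mu_I$ be the average of two probabilities: the uniform one on $I\cap\mathcal X$, and $\mu_I$ spread uniformly within each cell. Put $\beta_i=\partial\log\varphi(I)/\partial\log l_i$. These numbers form a probability vector.

A pair is *active* if its value is at least $f-H$. A member $I$ is *deep* if $\varphi(I)\le e^{H-L}d$. To each member of an active pair attach
$$(\alpha,\pi^0,b)=\begin{cases}(1,\ \mu_I,\ p\lambda_1)&\text{if it is deep},\\ \big(\frac1{1+s},\ \bar\mu_I,\ p\sum\beta_i\lambda_i\big),\quad s=(p-\frac pk)\max\beta_i,&\text{otherwise},\end{cases}$$
and the process
$$Z_I(t)=\alpha^{-1}\log\pi^0(\rho_t^\alpha)+b(t-t_0).$$
Let $\pi$ be the probability proportional to $\rho_t^\alpha\pi^0$. Itô's formula gives
$$dZ_I=m\,dY+(\bar\chi-\tfrac12\Gamma)\,dt,\qquad m=\pi(S),\qquad\Gamma=2(\bar\chi-b)+(1-\alpha)\pi(S^2)+\alpha m^2 .\tag{3.5}$$
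We call $\Gamma$ the *margin* of the member.

Say that an active pair is *blurred* at time $t$ if one member has diameter at most $e^{-H}d$ and $\operatorname{dist}(y(I),y(J))<e^{-H}d$. Each pair is blurred for a time at most $1$. Indeed, if one member is that small, (3.3) gives $|I|_t,|J|_t\le5\gamma|I\cup J|_t$ throughout the stage. Now apply (3.1), with $\varepsilon=\sqrt\gamma$, to the difference of a point of $I$ and a point of $J$.

For an active pair put
$$X(t)=\text{value}+\theta Z_I(t)+(1-\theta)Z_J(t)-k\cdot(\text{time spent blurred}),$$
and let $G=\big(\sum e^{X/k}\big)^k$, the sum being over active pairs. The *weights* of the pairs are proportional to $e^{X/k}$ and sum to $1$.

Define $m$ and $\Gamma$ for a pair by averaging over its members with their shares, and adding $2k$ to $\Gamma$ if it is blurred. Let $V(v)$ and $\bar\Gamma(v)$ be the weighted averages of these two quantities under the query $v$. By Itô's formula,
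$$\text{the drift of }dG/G\text{ is at most }\ \bar\chi+\tfrac12\big(V^2-\bar\Gamma\big)+\tfrac1{2k}.\tag{3.6}$$

Call a time *regular* if both of the following hold.

- **(R1)** $|y_w(t)|\ge e^{-H}\|w\|_{t_0}$ for every difference $w$ of two vertices of the mesh.
- **(R2)** Whenever $8|J|\le|I|$ and $w'$ is a vertex of $J$,
$$(\mu_I+\bar\mu_I)\{w:|y_w(t)-y_{w'}(t)|\le e^{-4nH}|I|\}\le e^{-2H}.$$

The irregular times have measure at most $1$. For (R1) this follows from (3.1). In (R2), $\operatorname{dist}(I,J)\ge|I|$ by (3.3). Hence the time integral of the left side is at most $e^{-3H}$ by (3.1), and Markov's inequality applies. At a regular time every pair satisfies
$$e^{-H}d\le\operatorname{diam}\big(y(I)\cup y(J)\big)\le e^Hd.\tag{3.7}$$

The next lemma is the central step.

**Lemma 3.2.** At the start of a regular step before an abort, there is $v\in[-R,R]$ with $V(v)^2\le\bar\Gamma(v)+K/k$.

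*Proof.* Always $|m|\le1$ and $\Gamma\ge-1$, so pairs of total weight $O(1/k)$ may be ignored. If the blurred pairs weigh at least $1/k$, any query works. We therefore ignore them. Below, inequalities for margins and for $V$ are understood up to $O(1/k)$.

*Step 1: margins.* Say that $v$ *cuts* $I$ if $\operatorname{dist}(v,y(I))<1/R$. By (3.5) and $b\le p\lambda_1\le\bar\chi+1/3$, an uncut member has margin at least $1/3$. A deep member always has margin at least $-2/3$.

A member that is not deep always has margin at least $0$. Indeed, by (A1), $\pi$ is at most $e^H$ times the uniform measure. Applying (R1) to a longest edge gives $\pi(|S|<1)\le e^HR^{-1/2}$. The claim now follows from Lemma 2.2.

Since the pair is not blurred, the partner of a cut deep member is uncut. As $\frac13(-\frac23)+\frac23\cdot\frac13=0$, we obtain:

(∗) A pair has margin at least $0$, unless $v$ cuts a deep member of share greater than $1/3$.

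Suppose that $J$ is a deep member of share greater than $1/3$, and that $y(J)$ lies within $|J|$ of $[-R/2,R/2]$. Lemma 3.1(ii) applies to its partner, so (3.7) gives
$$d\le2e^HR.\tag{3.8}$$

The function $V$ is continuous and nonincreasing, with limits $1$ and $-1$. Let $v_0$ be a zero.

*Step 2: the case $|v_0|>R/2$.* Suppose $v_0>R/2$; the other case is symmetric. By Lemma 3.1(ii), each pair has a member with outputs in $[-\sqrt R,\sqrt R]$. A deep member cut by a query in $[R/4,R/2]$ has share $2/3$. By (3.8), its output interval has length at most $2e^{3H-L}R$. There are only poly many such members, so some $v\in[R/4,R/2]$ cuts none.

At this $v$, each pair has an uncut member on the left, of share at least $1/3$. Hence $0\le V\le1/3$ and $\bar\Gamma\ge1/9$, as required.

*Step 3: choice of a displacement.* Now let $|v_0|\le R/2$. Call a deep member $J$ of share greater than $1/3$ *exposed* if $\operatorname{dist}(v_0,y(J))\le|J|$. If none is exposed, $v_0$ works by (∗). Otherwise choose an exposed $J_*$ whose pair $(J_*,I_*)$ has the largest span $d_*$.

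For each member put $r(I)=\max\{|I|,\operatorname{dist}(v_0,y(I))\}$. By averaging over $\log\Delta$, we find
$$\Delta\in[e^{-2L/3}d_*,\,e^{-L/3}d_*]$$
such that the pairs having a member with $|\log(r(I)/\Delta)|<5nH$ weigh at most $KH/L$. Ignore these pairs in the averages. By (3.8), the points $v_\pm=v_0\pm\Delta$ lie in $[-R,R]$. We show that one of them works.

Call a member *inner* if $r(I)\le e^{-5nH}\Delta$, and *outer* otherwise. An inner member is uncut at both points. It has $m=1$ at $v_-$ and $m=-1$ at $v_+$.

For an outer member, $m$ differs by at most $2e^{-H}$ between the two points. Indeed, either $y(I)$ is far from $[v_-,v_+]$, or $|I|\ge e^{5nH}\Delta$. In the second case, use (A1) and (R2) with $J=J_*$.

If an outer deep member is cut at $v_-$ or $v_+$, then $|I|\ge e^{5nH}\Delta$, and its span exceeds $d_*$. By the maximality of $d_*$, its share is $1/3$. So by (∗), pairs with no inner member have margin at least $0$ at both points.

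*Step 4: no active pair has two inner members.* Such a pair would have $d\le\Delta\le e^{-L/3}d_*$ by (3.7). It would also have a member $I$ with $a(I,d)\ge f-H$.

Since $(J_*,I_*)$ is not blurred, the pair $(I,I_*)$ has span $d'\ge e^{-3H}d_*$. Consequently
$$a(I,d')\ge f-H+\frac pk\Big(\frac L3-3H\Big)\ge f+\frac{k^2H}K .$$
The share of $J_*$ exceeds $1/3$, so (3.4) gives $a(I_*,d')\ge f-KkH$. Thus $(I,I_*)$ has value greater than $f$, which is impossible.

*Step 5: pairs with one inner member.* Such a pair has $d\ge e^{3H}\Delta$. As it is not blurred, the output interval of the outer member is at distance at least $e^{-H}d$ from that of the inner one. Both members are therefore uncut at $v_\pm$, and the margin is at least $1/3$. Call the pair *left* or *right* according to the side of its outer member.

Let $(J_1,I_1)$ be left and $(J_2,I_2)$ right, with $I_1,I_2$ outer. Denote the corresponding numbers $a(\cdot,d)$ by $j_1,i_1,j_2,i_2$. The span of $(I_1,I_2)$ is at least $e^{-3H}$ times each of the two spans, and its value is at most $f$. Hence
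$$\Pi(i_1,i_2)\le f+KH,\qquad\Pi(i_1,j_1)\ge f-H,\qquad\Pi(i_2,j_2)\ge f-H.$$
It follows that $i_2\le j_1+KH$ and $i_1\le j_2+KH$. By (3.4), the shares of $I_1$ and $I_2$ add up to at least $1-K/k$.

After a reflection if necessary, there is therefore $\theta\in[1/3,1/2]$ with the following property. Outer members of left pairs have share at least $\theta$, and those of right pairs have share at least $1-\theta-K/k$.

*Step 6: conclusion.* Let $\omega_-$ and $\omega_+$ be the weights of the left and right pairs, and put $\omega=\omega_-+\omega_+$. We have shown that $\bar\Gamma(v_\pm)\ge\omega/3$.

Put $V_*=\min\{V(v_-),-V(v_+)\}\ge0$. Only inner members contribute to $V(v_-)-V(v_+)$. Also, outer members of left pairs have $m=-1$ at $v_-$. These two facts give
$$V_*\le(1-\theta)\omega_-+\theta\omega_+,\qquad V_*\le1-2\theta\omega_- .$$
If $\omega\le3/4$, the first bound gives $V_*\le\frac23\omega\le\sqrt{\omega/3}$. If $\omega\ge3/4$, average the two bounds with coefficients $2\theta$ and $1-2\theta$. By convexity in $\theta$,
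$$V_*\le2\theta^2\omega+1-2\theta\le\max\Big\{\frac13+\frac{2\omega}9,\ \frac\omega2\Big\}\le\sqrt{\omega/3}.\qquad∎$$

At each step we use the smallest minimizer of $V^2-\bar\Gamma$ on $[-R,R]$. If no pair is active, we put $G=0$ and query $0$.

Within a step, the weights and the measures $\pi$ change by factors $\exp(O(|\Delta Y|+\Delta t))$. The drift in (3.6) therefore changes by a negligible amount in mean. At irregular times it is at most $K$. Since $G(t_0)\le\mathrm{poly}\cdot e^f$,
$$\mathbb E[G(t_1);\text{no abort}]\le e^{f+(\bar\chi+K/k)\tau}.\tag{3.9}$$

**Lemma 3.3.** At time $t_1$ the mesh can be refined so that the number of boxes remains poly, the smallest side shrinks by a factor at most $4e^{k\tau}$, and
$$\mathbb E[e^{f_{t_1}};\text{no abort}]\le e^{f+(\bar\chi+K/k)\tau}+e^{-kT}.$$

*Proof. Step 1: marked points.* For each unit interval $[l,l+1]$ of the stage and each dyadic $r\in[R^{-1},R^3]$, consider the points $w\in\mathcal X$ with
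$$\operatorname{Leb}\{t\in[l,l+1]:|y_w(t)-v_t|\le r\}>1/T .$$
By Lemma 2.1, there is $K_1$ such that two of these points at $\|\cdot\|_l$-distance above $T^{K_1}r$ have time sets overlapping by at most $T^{-3}/8$. By inclusion and exclusion, a maximal family with this separation has fewer than $2T$ points. Mark all these families. In total there are poly many marked points.

*Step 2: subdivision.* Let $I$ be a box of the mesh. Subdivide each side dyadically until every piece is either the side of a cell, or no longer than $\gamma$ times its distance from the corresponding coordinates of the marked points. The products of these pieces are the *children* $I'$ of $I$. There are poly many, and each is a union of cells. The new mesh is obtained by grading the common refinement on each axis, so it suffices to bound the values of pairs of children.

Put $z=\log(\operatorname{vol}I/\operatorname{vol}I')$. As a function of the logarithms of the sides, $\log\varphi$ has Hessian at most $\kappa$. Every subdivided side has $\beta_i\ge e^{-\kappa k\tau}\max\beta$. Taylor's formula gives
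$$\log\frac{\varphi_{t_1}(I')}{\varphi_{t_0}(I)}\le\tau\sum_i\beta_i\lambda_i-z\max_i\beta_i+\frac{K\tau}k.\tag{3.10}$$

Call $I'$ *flat* if it was cut for a time at most $1$. Otherwise it was cut for more than $1/T$ in some $[l,l+1]$. It then lies within $T^{K}|I'|_l$ of a marked point, with $K$ independent of $K_0$. Since $\gamma=T^{-K_0}$, its longest side at time $l$ must be the side of a cell. Thus $|I'|_l\le e^{(K-k)\tau}|I|$, and
$$z\ge(k-K)\tau\quad\text{if $I'$ is not flat}.\tag{3.11}$$

*Step 3: comparison.* Take a pair of children of a pair of span $d$. Its span $d'$ at time $t_1$ is at most $e^{\lambda_1\tau}d$. For either member write $\Delta a=a_{t_1}(I',d')-a_{t_0}(I,d)$. Always
$$\Delta a\le\log\mu_I(\rho_{t_1})+p\lambda_1\tau,$$
and for a deep member the right side is $Z_I(t_1)$.

Suppose that $I$ is not deep. If $I'$ is not flat, use (3.10) and (3.11). If $\varphi_{t_1}(I')<e^{-L}d'$, use $e^{-L}d<e^{-H}\varphi(I)$. In both cases
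$$\Delta a\le\log\mu_I(\rho_{t_1})-k\tau/K .$$
In the remaining case, (A3) and $2\bar\mu_I(I')\ge\max\{\mu_I(I'),e^{-z}\}$ give
$$\mu_I(\rho_{t_1}1_{I'})\,e^{-sz}\le\big(2\bar\mu_I(I')\big)^{1+s}\max_{I'}\rho_{t_1}\le Ke^{T^{2/3}}\bar\mu_I(\rho_{t_1}^\alpha)^{1/\alpha}.$$
With (3.10), this yields $\Delta a\le Z_I(t_1)+K\tau/k$.

Now use the parents' shares as a trial value of $\theta$ in $\Pi$. Inactive parents start at least $H$ below $f$. Therefore
$$e^{f_{t_1}}\le e^{-kT}+e^{K\tau/k}G(t_1)+e^{f-k\tau/K}\sum_{(I,J)}\mu_I(\rho_{t_1})^\theta\mu_J(\rho_{t_1})^{1-\theta}.$$
By Hölder's inequality, each of the poly many summands has mean at most $1$. The lemma follows from (3.9). ∎

### 3.4 A bound for every target

We return to the unfrozen output $y_w(t)=c^\top e^{At}w$.

**Theorem 3.1.** Assume that $(c^\top,A)$ is observable, and let $\eta>0$. For arbitrarily large $T$ there are a number $R$, finitely many rules $i$, probabilities $\varpi_i>0$ and functions $r_i$ with the following properties.

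(a) At the start of each step, rule $i$ chooses an affine query path $\tilde v$ for that step, with values in $[-2R,2R]$. Its output satisfies $|\hat w|,\delta,1/\delta\le R^3$.

(b) Suppose that $Y$ is a Brownian motion plus an adapted drift $b_t\in[-1,1]$, in any filtration. For $w\in\mathbb R^n$ let
$$\mathcal G_w=\Big\{\int_0^T|b_t-\operatorname{sgn}(y_w-\tilde v)|^2\,1_{\{|y_w-\tilde v|\ge R^{-2}\}}\,dt\le e^{-T}\Big\}.$$
Then rule $i$ satisfies $\mathbb E[\ell(w);\mathcal G_w]\le r_i(w)$.

(c) $\sum_i\varpi_ir_i(w)\le e^{(\bar\chi+\eta)T}\Psi(w)$ for all $w\in\mathbb R^n$.

*Proof.* Iterate Lemma 3.3, and use Lemma 3.1 and (3.2). For every prior $\mu$ as above we obtain a rule with
$$\int\mathbb E_w\ell(w)\,\mu(dw)\le M:=e^{(\bar\chi+K/k)T}.$$
Some finite mixture of rules then satisfies $\mathbb E_w\ell(w)\le3M\Psi(w)$ for all $w\in\mathcal X$. If not, separation of convex sets in $\mathbb R^{\mathcal X}$ gives a probability $\pi$ under which every rule has mean normalized loss $\ell/\Psi$ at least $3M$. The prior $(\pi+\text{uniform})/(2\Psi)$ contradicts this.

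Replace each query $v$ by the affine sweep $\tilde v$ from $v-1/R$ to $v+1/R$ during its step.

Let $|w|\le R^2$, and let $w'$ be a nearest point of $\mathcal X$. Let $\sigma_t$ be the sign of the frozen output of $w'$ minus $\tilde v_t$. Its average over each step is exactly $S_{w'}$. The frozen output of $w'$ is within $e^{KT}R^{-2}$ of $y_w$. The sweep spends a fraction at most $e^{KT}/R$ of its time that close to it. So on $\mathcal G_w$, even with $2e^{-T}$ in place of $e^{-T}$,
$$\int_0^T|b-\sigma|^2dt\le3e^{-T}.$$

The process $Y-\int(\sigma-S_{w'})dt$ agrees with $Y$ at the ends of the steps, and has drift $S_{w'}+b-\sigma$. Remove $b-\sigma$ by Girsanov's theorem. On $\mathcal G_w$, the density of the old measure with respect to the new one is at most $2$, except with probability $\exp(-e^T/K)$. Also $\ell(w)\le K\ell(w')$ and $\ell\le R^K\Psi$. This proves (b) with
$$r_i(w)=K\,\mathbb E_{w'}\ell(w')+M\Psi(w).$$

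For $|w|>R^2$, put $w_1=R^2w/|w|$ and $w_2=w_1/2$. By Lemma 2.1, $|y_{w_2}|>3R$ outside a time set of measure $e^{KT}R^{-1/n}$. So $\mathcal G_w$ implies the enlarged events for $w_1$ and $w_2$. Moreover, $w$ is an affine combination of $w_1$ and $w_2$ with coefficients $O(|w|/R^2)$. Hence
$$\frac{\ell(w)}{\Psi(w)}\le K\Big(\frac{\ell(w_1)}{\Psi(w_1)}+\frac{\ell(w_2)}{\Psi(w_2)}\Big),$$
which defines $r_i(w)$. Taking $k$ and then $\tau$ large gives (c). ∎

## 4 Necessary and Sufficient Conditions

**Theorem 4.1 (Necessary condition).** Let Assumption 2.1(i) and (iii) hold, with $g\in L^2(\nu)$, and suppose that $\chi_p>0$. Let $j$ attain (1.1), and let $\mathsf P$ be the spectral projection for the first $j$ eigenvalues. Then
$$\liminf_{t\to\infty}\frac1t\log\inf_u\mathbb E^u|\mathsf Px(t)|^p\ge\chi_p .$$

*Proof.* The projection exists by Lemma 2.2. Put $\Sigma=\sum_{i\le j}\lambda_i$ and $\alpha=j/(j+p)$. The hypothesis gives $\Sigma>\alpha/2>\alpha^2/2$. Fix a small $\eta>0$. Constants $K_\eta$ do not depend on $u$ or $t$. Put
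$$\zeta=x(1)-\int_0^1e^{A(1-s)}Bu(s)\,ds .$$

*Step 1: volumes.* Fix $Y$, the state noises after time $1$, and $\zeta-\mathsf P\zeta$. The noise is additive, so $x(t)$ is a $C^1$ function of $\mathsf P\zeta$. Given $\varepsilon>0$, choose $M$ such that $|h(a)-h(a')|\le\varepsilon|a-a'|$ whenever $|a|\ge M$. Call $[l,l+1]$, for an integer $l\ge1$, *sensitive* if $|c^\top x|\le M$ there for a time greater than $\varepsilon$.

Consider a trajectory before its first sensitive interval. Its derivative in $\mathsf P\zeta$, and its difference from any other trajectory, solve equations $\dot w=(A+A_1(t))w$ with $\int_l^{l+1}|A_1|\le K\varepsilon$.

By the spectral gap, $e^A$ maps a thin cone around the range of $\mathsf P$ strictly into itself, in a suitable norm. So does every nearby matrix. On each $j$-plane in the cone, such a matrix multiplies the volume of the $\mathsf P$-projection by at least $e^{\Sigma-\eta}$. Fix $\varepsilon$ small accordingly. On the trajectories with no sensitive interval up to time $\lceil t\rceil$, the map $\mathsf P\zeta\mapsto\mathsf Px(t)$ is then injective, with Jacobian at least $e^{(\Sigma-\eta)t}/K_\eta$.

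Since $h$ is bounded, two trajectories satisfy, on $[l,l+1]$,
$$c^\top(x-x')(t)=c^\top e^{A(t-l)}(x-x')(l)+O(1).$$
The packing argument in Step 1 of Lemma 3.3 now shows that the states $x(l)$ making this interval sensitive lie in $K_\eta$ balls of radius $K_\eta$. For any $a>0$, the $j$-dimensional volumes in $\mathsf P\zeta$ therefore satisfy
$$\operatorname{vol}\{[l,l+1]\text{ is the first sensitive interval}\}\le K_\eta e^{-(\Sigma-\eta)l},$$
$$\operatorname{vol}\{\text{no sensitive interval up to }\lceil t\rceil,\ |\mathsf Px(t)|\le e^{at}\}\le K_\eta e^{(ja-\Sigma+\eta)t}.$$

*Step 2: a weaker sensor.* Keep the equation for $x$ in terms of $Y$, but give $Y$ the drift $\alpha h(c^\top x)$ after time $1$. For the moment, let $Y$ be a Brownian motion on $[0,1]$. Let $\zeta$ be independent of it and uniform on a product of cubes, with side $D$ in the range of $\mathsf P$.

With probability at least $3/4$, the likelihood relative to zero drift stays below $K_\eta e^{(\alpha^2/2+\eta)t}$ for all $t$. Take $a=(\Sigma-\alpha^2/2-3\eta)/j$. By Step 1, the probability that $|\mathsf Px(t)|\le e^{at}$ is at most $1/4+K_\eta D^{-j}$. Fix $D$ so that this is at most $1/2$.

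Let $\Lambda^u$ be the true law of $(Y|_{[0,1]},\zeta)$, and let $\Lambda^0$ be its law when $h=0$. The latter does not depend on $u$, and it dominates the artificial initial law just used. Since $\sigma_1$ is invertible and $h$ is bounded, Girsanov's theorem gives
$$\Lambda^0(F)\le K\Lambda^u(F)^{1/2}\qquad(0\le F\le1).\tag{4.1}$$
Apply this to the conditional probability of $\{|\mathsf Px(t)|>e^{at}\}$. Let $\mathbb Q$ be the law with the true initial distribution and the weaker sensor. We obtain $\mathbb Q(|\mathsf Px(t)|>e^{at})\ge1/K_\eta$.

*Step 3: change of measure.* The drifts under $\mathbb P^u$ and $\mathbb Q$ differ by at most $1-\alpha$. So, with $\mathbb Q$-probability tending to one uniformly in $u$,
$$\log\frac{d\mathbb P^u}{d\mathbb Q}\ge-\Big(\frac{(1-\alpha)^2}2+\eta\Big)t .$$
The lower limit in the theorem is thus at least $pa-(1-\alpha)^2/2-\eta$. Let $\eta\to0$ and use $\frac pj\alpha^2+(1-\alpha)^2=\frac p{j+p}$. ∎

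**Theorem 4.2 (Sufficient condition).** Let Assumption 2.1 hold. For every $\eta>0$ there is an admissible control, bounded on each finite interval, with
$$\mathbb E^u\big(|x(t)|^p+|u(t)|^p\big)\le K_\eta\big(1+e^{(\bar\chi+2\eta)t}\big),\qquad t\ge0 .$$

*Proof.* Take the rules of Theorem 3.1 with $T$ large. The controller stores a vector $z$ and a scale $D\ge D_0$, initially $0$ and $D_0$. It works in cycles of length $\varepsilon+T$, and at the start of each we will have $|z|\le R^6D$. Within a cycle $\dot z=Az+Bu$, so $x-z$ follows the uncontrolled state equation. Let $\xi$ be the value of $x-z$ at the start, and put
$$U=D^p+D^{p-q}|\xi|^q,\qquad w=e^{A\varepsilon}\xi/D .$$

During the first $\varepsilon$ units of time, use $u=0$ and select a rule from the increment of $Y$. After normalization, this increment is within $\sqrt\varepsilon$ of a standard normal variable in total variation. For small $\varepsilon$ we can therefore select rule $i$ with conditional probability at most $2\varpi_i$.

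Restart the clock and run that rule. Its path $\tilde v$ is known at the start of each step. By controllability, we can steer $z$ quickly to $-D\tilde v_tc/|c|^2$ at the points of a fine time grid, and finally to $z(T)=0$. In this way
$$|c^\top z/D+\tilde v|\le R^{-2}/4$$
outside a time set of measure $e^{-T}/8$. Throughout, $|z|+|u|\le MD$ for a deterministic $M$ independent of $D_0$.

We have $x-z=De^{At}w+n(t)$, where $n$ is the effect of the noise in the cycle. By Assumption 2.1(ii), $\sup|n|$ has a bounded conditional $q$-th moment.

Suppose that $\sup|c^\top n|\le DR^{-2}/4$. Outside the exceptional time set, whenever $|y_w-\tilde v|\ge R^{-2}$, the output $c^\top x$ has the sign of $y_w-\tilde v$ and modulus at least $D_0R^{-2}/2$. Since $h$ saturates, the conditional probability of $\mathcal G_w^c$ tends to zero as $D_0\to\infty$, uniformly in $w$. Also $\ell\le R^K\Psi$. So for large $D_0$, conditionally on the start of the cycle,
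$$\mathbb E^u\ell(w)\le3e^{(\bar\chi+\eta)T}\Psi(w).$$

At the end of the cycle, store $z'=D\hat w$ and $D'=\max(D\delta,D_0)$. Then $|z'|\le R^6D'$ and $\xi'=D(e^{AT}w-\hat w)+n(T)$. Since $q>p$,
$$U'\le D_0^p+2^qD^p\ell(w)+2^qD_0^{p-q}|n(T)|^q .$$
Hence
$$\mathbb E^uU'\le Ke^{(\bar\chi+\eta)T}\,\mathbb E^uU+K_\eta,$$
with $K$ independent of $T$. Choose $T$ so large that the factor is less than $e^{(\bar\chi+2\eta)(T+\varepsilon)}$ for all $\varepsilon\le1$, and iterate.

Finally, $D^p+|\xi|^p\le2U$, so the conditional mean of $|x|^p+|u|^p$ within a cycle is at most $K_\eta(1+U)$. Since $D'\le R^3D$, the control is bounded on finite intervals. ∎

**Theorem 4.3 (Exact growth rate).** Let Assumption 2.1 hold. Suppose that $0<p\le2$, or more generally that $p\lambda_1-\frac23\mathcal C\le\chi_p$. Then
$$\lim_{T\to\infty}\frac1T\log J_p(T)=\max(\chi_p,0).$$
If $\chi_p<0$, some admissible control keeps $\mathbb E^u(|x(t)|^p+|u(t)|^p)$ bounded on $[0,\infty)$.

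*Proof.* Here $\bar\chi=\chi_p$, so Theorem 4.2 gives the upper bound and the last assertion. Theorem 4.1 gives the lower bound when $\chi_p>0$. In every case, the comparison with $h=0$ used in (4.1) gives $\mathbb P^u(|x(t)|\le r)\le Kr^{n/2}$ for $t\in[1/2,1]$. Hence $J_p(T)\ge J_p(1)>0$. ∎

The more general hypothesis holds, for example, when $p\le4$ and $\lambda_1=\lambda_2$. Now put
$$\mathcal C_p=\max_{1\le j\le n}\Big(1+\frac pj\Big)(\lambda_1+\dots+\lambda_j),$$
so that $\chi_p$ has the sign of $\mathcal C_p-\mathcal C$.

**Corollary 4.1 (Quadratic cost).** Let Assumption 2.1 hold with $p=2$.

(i) The optimal long-run average quadratic cost is finite if $\mathcal C>\mathcal C_2$, and infinite if $\mathcal C<\mathcal C_2$.

(ii) If $\mathcal C_2<\mathcal C<\mathcal C_4$, then controls with $\sup_t\mathbb E^u|x(t)|^2<\infty$ exist, and all of them have $\sup_t\mathbb E^u|u(t)|^4=\infty$.

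*Proof.* Part (i), and existence in (ii), follow from Theorem 4.3. Take $\mathsf P$ from Theorem 4.1 with $p=4$. By Lemma 2.2, $e^{-As}\mathsf P$ decays exponentially. If the second moment of $x$ is bounded, the state equation gives
$$\mathsf Px(t)=-\lim_{s\to\infty}\mathbb E^u\Big[\int_t^se^{-A(r-t)}\mathsf PBu(r)\,dr\,\Big|\,\mathscr F_t\Big].$$
A bounded fourth moment of $u$ would then bound that of $\mathsf Px$, contrary to Theorem 4.1. ∎

**Remark 4.1.** For two modes the threshold is $\mathcal C_2=\max\{3\lambda_1,\,2(\lambda_1+\lambda_2)\}$. For every $A$ with $\lambda_1>0$ we have $\sum\lambda_i^+<\mathcal C_2<\mathcal C_4$.

On each finite horizon our controls satisfy the integrability conditions of [8, 9, 15]. Part (ii) shows that a fourth-moment bound, imposed uniformly in time under $\mathbb P^u$, can exclude every mean-square stabilizing control.

## 5 Conclusion

For controllable and observable linear jump diffusions with nondegenerate state noise and one saturating noisy sensor, we have found the exact growth rate of the optimal quadratic cost in every dimension. It depends only on the spectrum of $A$ and the range of $h$. In particular, it does not depend on the jumps or on the correlation between the noises.

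Three questions remain open here. At $\mathcal C=\mathcal C_2$ we prove subexponential growth, but do not decide whether the average cost is finite. For $p>2$ we obtain in general only the bounds $\chi_p^+$ and $\bar\chi^+$ on the growth rate. Systems with several saturating outputs are not treated.

## References

[1] Arıkan, E. (1996). An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 42(1), 99–105.

[2] Berlekamp, E. R. (1964). *Block Coding with Noiseless Feedback*. PhD thesis, MIT.

[3] Brockett, R. W., & Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45(7), 1279–1289.

[4] Burnashev, M. V., & Zigangirov, K. Sh. (1974). An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10(3), 223–231.

[5] Kostina, V., Peres, Y., Ranade, G., & Sellke, M. (2018). Exact minimum number of bits to stabilize a linear system. arXiv:1807.07686.

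[6] Kreisselmeier, G. (1996). Stabilization of linear systems in the presence of output measurement saturation. *Systems & Control Letters*, 29(1), 27–30.

[7] Li, M., Liu, F., Xiong, Y., Xu, J., Liu, T., Yuan, W., & Jin, S. (2026). How much sensing information is needed to control an unstable linear system? arXiv:2606.31396.

[8] Meng, Q. (2017). Optimal control of forward-backward stochastic differential system of jump diffusion with observation noise: stochastic maximum principle. arXiv preprint.

[9] Meng, Q., Shi, Q., & Tang, M. (2017). A revisit to optimal control of forward-backward stochastic differential system with observation noise. arXiv:1708.03008.

[10] Minero, P., Franceschetti, M., Dey, S., & Nair, G. N. (2009). Data rate theorem for stabilization over time-varying feedback channels. *IEEE Transactions on Automatic Control*, 54(2), 243–255.

[11] Nair, G. N., & Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2), 413–436.

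[12] Sahai, A. (2006). Why block length and delay behave differently if feedback is present. arXiv:cs/0610138.

[13] Sahai, A., & Mitter, S. (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Parts I and II. arXiv:cs/0601007 and arXiv:cs/0610146.

[14] Vovk, V., Takemura, A., & Shafer, G. (2005). Defensive forecasting. In *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*.

[15] Wang, G., Wu, Z., & Xiong, J. (2013). Maximum principles for forward-backward stochastic control systems with correlated state and observation noises. *SIAM Journal on Control and Optimization*, 51(1), 491–524.
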